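# EXACT CAPACITY AND SECOND-ORDER SAMPLE COMPLEXITY FOR LEARNING GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to recover the graph of a Gaussian graphical model with $p$ nodes, degree at most $d$, and partial correlations of magnitude at least $\kappa$ on its edges. No eigenvalue condition is imposed. For fixed $d$ and $\kappa$ with $d\kappa^2$ below an absolute constant, we determine the minimax sample size up to an additive constant. It equals $(\log p-\theta\log\log p)/C+O(1)$, where $C$ solves $\operatorname{arcosh}e^{2C}+\operatorname{arcosh}e^{C}=\operatorname{artanh}\kappa$ and $\theta$ is explicit. Neither coefficient depends on the degree. We then give a single-letter converse for all $d$ and $\kappa$, and show that it is also tight for every degree when $\kappa\ge1/\sqrt2$.

**keywords:** Capacity; Support Recovery; List Decoding; Second-Order Asymptotics; Gaussian Graphical Models.

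## I. INTRODUCTION

In a sensor field or a gene network, each variable typically interacts directly with only a few others. One wants to find these interactions from far fewer observations than there are variables. For Gaussian data this is a support recovery problem: each node is a sparse linear function of the others plus noise, and the resulting sensing matrix may be arbitrarily correlated.

Earlier work follows two lines. Convex methods recover the graph under eigenvalue or incoherence conditions [2], [3], [4]. On the information-theoretic side, Aeron, Zhao and Saligrama [1, Theorem 4.1] state that $O(d\log^2p\cdot\sigma_{\max}^2/\sigma_{\min}^2)$ samples suffice, where $\sigma_{\max}/\sigma_{\min}$ is the condition number of the covariance. Wang, Wainwright and Ramchandran [5] proved a lower bound of order $\kappa^{-2}\log p$, and a second one based on a hidden clique. Misra, Vuffray and Lokhov [6] showed that $O(d\kappa^{-2}\log p)$ samples suffice at any condition number. Kelner, Koehler, Meka and Moitra [7] obtained $O(\kappa^{-2}\log p)$ for attractive models and pointed out the gap in general. These results concern the order of the sample size. Sharper results exist for variable selection with independent coordinates or designs [8], [9], and for error exponents of trees [10].

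Here we seek the exact answer when $d$ and $\kappa$ are fixed and $p\to\infty$. The sample size is then proportional to $d\log p$, so the worst-case errors of a preliminary estimate do not vanish. Approximating the ideal test for each edge can therefore waste a fixed fraction of the samples. We avoid this loss by reproducing the ideal test *exactly* on every pair where the decision is close.

We first treat a single edge and a single neighborhood. We then determine the sample complexity for $d\kappa^2\le c_0$ (Theorem 4.1). Finally we prove a general converse and match it for strong edges (Theorem 4.2). The proofs borrow tests between convex sets [11], estimation by tournaments [12], the shift argument behind the dual Sudakov inequality [13], cross-fitting [14], and the plan of refining a rough estimate by local tests [4], [9], [15].

## II. PROBLEM SET-UP

We observe $n$ i.i.d. copies of $X\sim\mathcal N(0,\Sigma)$, indexed by $V=\{1,\dots,p\}$. Put $\Lambda=\Sigma^{-1}$ and $\rho_{ij}=-\Lambda_{ij}/\sqrt{\Lambda_{ii}\Lambda_{jj}}$. The graph $G$ joins $i\ne j$ when $\rho_{ij}\neq0$, and $N_i$ is the neighborhood of $i$. For $1\le d<p$ and $0<\kappa<1$, let $\mathcal M(p,d,\kappa)$ consist of all $\Sigma\succ0$ with degrees at most $d$ and $|\rho_{ij}|\ge\kappa$ on every edge.

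**Definition 2.1:** For $0<\delta<1$, the *sample complexity* $n^*_\delta$ is the least $n$ for which some estimator has $\Pr(\hat G\ne G)\le\delta$ throughout $\mathcal M(p,d,\kappa)$.

The next definition is an analogue for graphs of the sensing capacity of [1].

**Definition 2.2:** The *capacity* is $\mathsf C(d,\kappa)=\lim_{p\to\infty}(\log p)/n_\delta^*$, provided the limit exists and is the same for all $\delta$.

Write $\ell=\log p$, $\varepsilon=\kappa\sqrt d$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Our estimators are unaffected by rescaling coordinates, so in analyzing them we take $\Lambda_{jj}=1$. Then $\xi=\Lambda X\sim\mathcal N(0,\Lambda)$ has standard normal coordinates, and

$$\operatorname{Cov}(\xi_j,X_k)=1_{j=k},\qquad X_j=\sum_{k\in N_j}\rho_{jk}X_k+\xi_j,\qquad |v_j|\le\|v\|_\Sigma. \tag{1}$$

The inequality follows from $v_j=\operatorname{Cov}(\xi_j,v^TX)$.

Except in Lemma 4.1 and Section IV-B, we assume that $d\kappa^2\le c_0$ and that $p$ is large. Implied constants in those proofs are absolute and do not depend on $c_0$. The absolute constant $c_0$ is chosen last, sufficiently small.

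## III. SUPPORT RECOVERY

### III-A. A Single Edge

Let $r$ be the uncentered sample correlation of $m$ i.i.d. centered Gaussian pairs with correlation $\rho$. Its density, due to Fisher [16, Ch. 4], is

$$f_m(r\mid\rho)=\frac{m-1}{\pi}(1-\rho^2)^{m/2}(1-r^2)^{(m-3)/2}\int_0^\infty\frac{dw}{(\cosh w-\rho r)^m}. \tag{2}$$

**Lemma 3.1:** The law of $r$ is stochastically increasing in $\rho$. For $0\le\rho\le1/2$, $m\ge3$, $m^{-1/2}\le t\le1$ and either sign,

$$\Pr\nolimits_\rho\big(\pm(\operatorname{artanh}r-\operatorname{artanh}\rho)\ge t\big)\asymp\frac{(\cosh t)^{-m}}{t\sqrt m}.$$

*Proof:* See Appendix. ■

A sparse graph has about $p^2$ non-edges and may have about $p$ edges. To balance the two kinds of error, define positive numbers $n_0,\alpha,\beta$ by

$$(\cosh\alpha)^{n_0}=\frac{p^2}{\sqrt\ell},\qquad(\cosh\beta)^{n_0}=\frac p{\sqrt\ell},\qquad\alpha+\beta=\operatorname{artanh}\kappa. \tag{3}$$

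The solution is unique, since the first two equations make $\alpha+\beta$ decrease from $\infty$ to $0$ as $n_0$ grows. Put $\tau=\tanh\alpha$. From $\log\cosh t=t^2/2+O(t^4)$ we get

$$11.6\,\ell\le n_0\kappa^2\le11.7\,\ell,\qquad0.58\kappa\le\tau\le0.59\kappa,\qquad\log\cosh\alpha\ge\log\cosh\beta\ge\kappa^2/20. \tag{4}$$

For $m=n_0+s$ samples, Lemma 3.1 now gives

$$p^2\Pr\nolimits_0(r>\tau)\ \text{ and }\ p\Pr\nolimits_\kappa(r\le\tau)\quad\text{are both}\quad\begin{cases}O(e^{-s\kappa^2/20}),&s\ge0,\\ \Omega(e^{|s|\kappa^2/20}),&-n_0/2\le s\le0.\end{cases} \tag{5}$$

### III-B. A Single Neighborhood

We next confine each neighborhood to a list of polynomial size, at a leading constant smaller than that of $n_0$. Put $a=\sqrt{2\log4p}$ and $b=\sqrt{2\log4d}$.

For $S\subset V$, let $\mathcal F(S,h)$ consist of the sets $U\subset V\setminus S$ with $|U|\le d$ and the following property: some $v$ supported in $S\cup U$ has $\|v\|_\Sigma\le h$ and $|v_j|\ge1$ on $U$.

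**Lemma 3.2:** $\log|\mathcal F(S,h)|\le\frac12\big((a+b)h+2\big)^2$.

*Proof:* See Appendix. ■

Given $m$ samples, let $\mathbf x_j\in\mathbb R^m$ be the observations at node $j$ divided by $\sqrt m$, and write $\mathbf Xv=\sum_jv_j\mathbf x_j$. Let $s_j$ be the least distance from $\mathbf x_j$ to a span of at most $d$ other columns.

Fix a node $i$. A *pattern* is a vector $\sigma\in\{0,\pm1\}^V$ with $\sigma_i=0$ and at most $d$ nonzero entries. It defines the polyhedron

$$\Pi_\sigma=\{\mathbf Xv:\ v_j=0\text{ if }\sigma_j=0,\quad\sigma_jv_j\ge0.995\,\kappa s_i/s_j\text{ otherwise}\}.$$

For each unordered pair of patterns, fix a closest pair of points $z\in\Pi_\sigma$, $z'\in\Pi_{\sigma'}$. Say that $\sigma$ *beats* $\sigma'$ if $\|\mathbf x_i-z\|<\|\mathbf x_i-z'\|$. Let $R(\sigma)$ be the largest value of $\operatorname{dist}(\Pi_\sigma,\Pi_{\sigma'})$ over the patterns $\sigma'$ that $\sigma$ does not beat. Choose $\hat\sigma$ minimizing $R$, and output

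$$\mathcal L_i=\{\operatorname{supp}\hat\sigma\cup\operatorname{supp}\sigma:\ \operatorname{dist}(\Pi_{\hat\sigma},\Pi_\sigma)\le60\kappa s_i\}.$$

**Theorem 3.1:** There is an absolute constant $h_0$ such that the following holds if $m\kappa^2\ge11\ell+3000\log(ed)$. With probability at least $1-4/p$, every $\mathcal L_i$ has at most $p^{h_0}$ members, and one of them contains $N_i$.

*Proof:* We first define two events of high probability.

The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [17]. Take $t^2=6d\ell$ and a union bound over supports. Since $d\ell/m\le c_0$, with probability at least $1-2/p$,

$$0.999\|v\|_\Sigma\le\|\mathbf Xv\|\le1.001\|v\|_\Sigma\quad\text{for all }2d\text{-sparse }v. \tag{6}$$

By (1) and (6), $s_j\in[0.999,1.001]$, so the thresholds defining $\Pi_\sigma$ lie in $[0.99\kappa,\kappa]$. Let $\sigma^*$ be the true pattern at node $i$. Then $\mathbf x_i=\mu+\mathbf e$, where $\mu=\sum_{j\in N_i}\rho_{ij}\mathbf x_j$ lies in $\Pi_{\sigma^*}$ on the event (6). The vector $\sqrt m\,\mathbf e$ is standard Gaussian and independent of the other columns.

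For an integer $h\ge1$ and $U\in\mathcal F(N_i,h)$ with $i\notin U$, put $W=N_i\cup U$ and

$$\mathcal D(W,h)=\Big\{w\in\operatorname{span}(\mathbf x_j:j\in W):\ \|w\|\le1,\ \sum_{j\in W}|\langle w,\mathbf x_j\rangle|\le h\Big\}.$$

Condition on the columns other than $i$, and suppose they satisfy (6). By (1), the basis dual to $(\mathbf x_j)_{j\in W}$ has norms at most $1.002$. Each $w\in\mathcal D(W,h)$ has coefficients of $\ell_1$ norm at most $h$ in that basis. Hence $\mathbb E\sup_w\sqrt m\langle\mathbf e,w\rangle\le1.002\,hb$. By Gaussian concentration, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Take $t=(a+b)h+2+2\sqrt{\log(ph)}$ and apply Lemma 3.2. Outside a further event of probability at most $\sum_{i,h}(ph)^{-2}\le2/p$, we have for all $i,h,U$

$$\sup_{w\in\mathcal D(W,h)}\sqrt m\langle\mathbf e,w\rangle\le(a+3b)h+2+2\sqrt{\log(ph)}. \tag{7}$$

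Assume (6) and (7), and suppose $\sigma^*$ does not beat some $\sigma\ne\sigma^*$. Let $z^*,z$ be their closest points and put $u=z-z^*=\mathbf Xv$. Then $\langle\mathbf x_i-z^*,u\rangle\ge\|u\|^2/2$, while convexity gives $\langle\mu-z^*,u\rangle\le0$. Thus

$$\langle\mathbf e,u\rangle\ge\|u\|^2/2. \tag{8}$$

Put $U=\operatorname{supp}\sigma\setminus N_i$ and $W=N_i\cup U$. The vector $v$ minimizes $\|\mathbf Xv\|$ over a product of intervals indexed by $W$. There are two cases.

- If $\sigma_j=\sigma^*_j$, the interval is $\mathbb R$, so $\langle u,\mathbf x_j\rangle=0$.
- Otherwise it is a half-line at distance at least $0.99\kappa$ from zero. Increasing $|v_j|$ is feasible, so $v_j\langle u,\mathbf x_j\rangle\ge0$.

It follows that $u\ne0$ and

$$\|u\|^2=\sum_{j\in W}v_j\langle u,\mathbf x_j\rangle\ge0.99\kappa\sum_{j\in W}|\langle u,\mathbf x_j\rangle|.$$

Set $h=\lceil\|u\|/(0.98\kappa)\rceil$. Then $u/\|u\|\in\mathcal D(W,h)$, and the vector $v/(0.99\kappa)$ shows that $U\in\mathcal F(N_i,h)$. Since $(a+3b)^2\le1.05a^2+189b^2$, the hypothesis gives $\kappa\sqrt m\ge2.25(a+3b)$. Combining (7) and (8) and dividing by $a+3b$,

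$$1.1(h-1)\le h+2+\sqrt{\log h}.$$

So $h\le60$, and $R(\sigma^*)\le59\kappa$.

At least one of $\hat\sigma,\sigma^*$ fails to beat the other. Their polyhedra are therefore within $\max\{R(\hat\sigma),R(\sigma^*)\}=R(\sigma^*)$ of each other, and $\mathcal L_i$ contains a superset of $N_i$. Finally, by (6), every member of $\mathcal L_i$ has the form $\operatorname{supp}\hat\sigma\cup U$ with $U\in\mathcal F(\operatorname{supp}\hat\sigma,61)$. Lemma 3.2 bounds their number by $p^{h_0}$. ■

## IV. LEARNING GAUSSIAN GRAPHICAL MODELS

Both of our converses use the following ensemble. Let $\mathcal K_q$ be the set of $q\times q$ positive definite covariances whose partial correlations all have magnitude at least $\kappa$. Fix $2\le q\le d+1$ and $\Sigma_0\in\mathcal K_q$. Choose $\lfloor p/(2q)\rfloor$ disjoint $q$-sets uniformly at random. Give each of these *planted* sets the covariance $\Sigma_0$, with its nodes in random order. The planted sets and the remaining *free* nodes are mutually independent.

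The *direction* of a node is its vector of $n$ observations scaled to unit length. Let $g>0$ be the density of the directions of a planted set with respect to $q$ independent uniform directions.

**Lemma 4.1:** The worst-case error of every estimator is at least the probability that some $q$-set of free nodes has a larger value of $g$ than some planted set.

*Proof:* Multiply coordinate $j$ by $e^{U_j}$, with the $U_j$ independent and uniform on $[-M,M]$. The model stays in $\mathcal M(p,d,\kappa)$ and keeps its graph. As $M\to\infty$, the log-norms of the columns become independent of the graph and the directions, in total variation. So the minimax error is at least the Bayes error from directions alone.

Given the directions, the posterior probability of a graph is proportional to the product of $g$ over its planted sets. On the stated event, exchanging the two sets increases this product, so the Bayes rule errs. ■

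### IV-A. Weak Edges

**Theorem 4.1:** There is an absolute constant $c_0>0$ with the following property. For each $\delta\in(0,1)$ there are $A$ and $p_0$, depending only on $\delta$, such that for $p\ge p_0$ and $d\kappa^2\le c_0$,

$$n_0-\frac A{\kappa^2}\ \le\ n^*_\delta\ \le\ n_0+\frac{A\log(ed)}{\kappa^2}.$$

In particular, for fixed $d$ and $\kappa$ in this range,

$$n^*_\delta=\frac{\log p-\theta\log\log p}{C}+O_{d,\kappa,\delta}(1), \tag{9}$$

where $\alpha_0=\operatorname{arcosh}e^{2C}$, $\beta_0=\operatorname{arcosh}e^{C}$, and

$$\alpha_0+\beta_0=\operatorname{artanh}\kappa,\qquad\theta=\frac{\coth\alpha_0+\coth\beta_0}{4\coth\alpha_0+2\coth\beta_0}. \tag{10}$$

To deduce (9) from the two bounds, substitute $n_0=(\ell-\theta\log\ell)/C$ into the first two equations of (3). The resulting $\alpha+\beta$ differs from $\alpha_0+\beta_0$ by

$$\frac{C\log\ell}{\ell}\Big[(2\theta-\tfrac12)\coth\alpha_0+(\theta-\tfrac12)\coth\beta_0\Big]+o(1/\ell).$$

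The bracket vanishes by (10). The derivative of $\alpha+\beta$ in $n_0$ has order $1/\ell$, so this value of $n_0$ is correct up to $o(1)$.

**Lower Bound:** Take $n=\lfloor n_0-A\kappa^{-2}\rfloor$, which is at least $n_0/2$ for large $p$. Apply Lemma 4.1 with $q=2$ and correlation $\kappa$. By rotation invariance, $g=f_n(r\mid\kappa)/f_n(r\mid0)$. This is strictly increasing in $r$ by (2). It therefore suffices to find a planted pair with $r\le\tau$ and a free pair with $r>\tau$.

By (5), each of these two counts has expectation $\Omega(e^{A/20})$. Each is a sum of pairwise independent indicators. For two free pairs sharing a node, this follows by conditioning on the shared direction. Chebyshev's inequality shows that both counts are positive with probability $1-O(e^{-A/20})$. This exceeds $\delta$ for large $A$.

**Upper Bound:** Take $n=\lfloor n_0+A\kappa^{-2}\log(ed)\rfloor$ with $A\ge3201$, so that

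$$n\kappa^2\ge11.6\,\ell+3200\log(ed). \tag{11}$$

Let $r_{ij|B}$ be the sample correlation of columns $i$ and $j$ after the columns in $B$ are projected out. For a graph $H$, let $B_{ij}(H)$ be the set of nodes other than $i,j$ that are adjacent in $H$ to $i$ or to $j$.

Consider the *oracle* that computes $r^*_{ij}=r_{ij|B_{ij}(G)}$ from all samples and declares an edge when $|r^*_{ij}|>\tau$. By the Markov property, $r^*_{ij}$ has density (2) with $\rho=\rho_{ij}$ and $m=n-|B_{ij}(G)|\ge n-2d$. By (5), stochastic monotonicity and a union bound,

$$\Pr(\text{the oracle errs on some pair})=O\big(d\,(ed)^{-(A-1)/20}\big)\le\delta/2 \tag{12}$$

for large $A$. It remains to match the oracle without knowing $G$. Split the samples into 20 folds whose sizes differ by at most one, and proceed as follows.

1. For each fold, compute the lists $\mathcal L_i$ from the other 19 folds.
2. On the fold itself, choose $T_i\in\mathcal L_i$ minimizing $\mathrm{RSS}_i(T)/(m-|T|)$. Here $m$ is the fold size, and $\mathrm{RSS}_i(T)$ is the residual sum of squares of node $i$ regressed on $T$. On the same fold compute $r_{ij|B}$ with $B=(T_i\cup T_j)\setminus\{i,j\}$.
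3. Let $\tilde r_{ij}$ be the average of these 20 statistics, weighted by fold size. Let $\tilde G$ consist of the pairs with $|\tilde r_{ij}|>\tau$. Call a pair *doubtful* if $\big||\tilde r_{ij}|-\tau\big|\le\kappa/100$.
4. Let $\hat G$ agree with $\tilde G$ on the pairs that are not doubtful. Include a doubtful pair exactly when $|r_{ij|B_{ij}(\tilde G)}|>\tau$, computed from all $n$ samples.

Write $\psi_{ij}$ for the sample average of $\xi_i\xi_j-\Lambda_{ij}$.

**Lemma 4.2:** There is an absolute constant $K$ such that the following hold for $m$ samples with $m\kappa^2\ge\ell/2$.

(a) Fix a family of at most $p^{h_0}$ subsets of $V\setminus\{i\}$, each of size at most $2d$, one of which contains $N_i$. With probability $1-O(p^{-2})$, the set $T$ chosen as in step 2 has $\operatorname{Var}(X_i\mid X_T)\le1+K\varepsilon\kappa$.

(b) Fix $B\subset V\setminus\{i,j\}$ with $|B|\le4d$. Suppose $\operatorname{Var}(X_i\mid X_{B\cup\{j\}})$ and $\operatorname{Var}(X_j\mid X_{B\cup\{i\}})$ are at most $1+K\varepsilon\kappa$. With probability $1-O(p^{-2h_0-3})$,

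$$\psi_{ij}=O(\kappa),\qquad r_{ij|B}=\rho_{ij}+\psi_{ij}+O(\varepsilon\kappa+\kappa|\rho_{ij}|).$$

*Proof:* See Appendix. ■

By (11), Theorem 3.1 applies in step 1 and Lemma 4.2 applies to each fold. The lists are independent of the fold on which they are used. Condition on them, apply (a), and apply (b) to all pairs of list members that meet the variance bound. There are at most $p^{2h_0+2}$ such choices. Apply (b) also to the oracle.

The weighted average of the foldwise $\psi_{ij}$ is the full-sample $\psi_{ij}$. Put $L_{ij}=\rho_{ij}+\psi_{ij}$ for the full sample. Since $\kappa\le\varepsilon\le\sqrt{c_0}$, with probability $1-O(1/p)$ all pairs satisfy

$$\psi_{ij}=O(\kappa),\qquad\max\{|\tilde r_{ij}-L_{ij}|,\ |r^*_{ij}-L_{ij}|\}\le\frac{\kappa+|L_{ij}|}{1000}. \tag{13}$$

If $|L_{ij}|\ge\kappa$, both statistics exceed $0.99\kappa$ in magnitude. Otherwise both are within $0.002\kappa$ of $L_{ij}$. Hence $\tilde G$ agrees with the oracle on every pair that is not doubtful. By (4), a doubtful pair has $0.56\kappa\le|L_{ij}|\le0.61\kappa$, and therefore

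$$|\rho_{ij}|\le0.01,\qquad|\psi_{ij}|\ge t_{ij}\kappa, \tag{14}$$

where $t_{ij}=0.56$ for non-edges and $t_{ij}=0.39$ for edges.

The key step is that two doubtful pairs can share a node only when a strong edge closes the triangle.

**Lemma 4.3:** With probability $1-O(p^{-1/2})$, whenever $\{i,j\}$ and $\{i,k\}$ are distinct doubtful pairs, $|\rho_{jk}|>0.01$.

*Proof:* We use the following Bernstein inequality [18, Sec. 2.4]. Let $Y,Z$ be centered and jointly Gaussian with variances at most one, and let $S_m$ be a sum of $m$ independent copies of $YZ-\mathbb EYZ$. Then

$$\Pr(S_m\ge x)\le\exp\Big(-\frac{x^2}{2m\operatorname{Var}(YZ)+4x}\Big). \tag{15}$$

Fix distinct $i,j,k$ whose three partial correlations have magnitude at most $0.01$, and put $t=t_{ij}^2+t_{ik}^2$. Suppose (14) holds for both pairs. Then for one of the four variables $\zeta=\pm t_{ij}\xi_j\pm t_{ik}\xi_k$, the centered sample average of $\xi_i\zeta$ is at least $t\kappa$. Moreover,

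$$\operatorname{Var}(\xi_i\zeta)=\operatorname{Var}\zeta+\operatorname{Cov}(\xi_i,\zeta)^2\le1.011\,t.$$

By (15), the event has probability at most $4w_{ij}w_{ik}$, where $w_{ij}=\exp(-0.49\,t_{ij}^2n\kappa^2)$. By (11), $w_{ij}\le p^{-1.78}$ for non-edges and $w_{ij}\le p^{-0.86}/d$ for edges. So $\sum_jw_{ij}\le2p^{-0.78}$, and the sum over all triples is at most $16p^{-0.56}$. ■

Suppose now that the oracle is correct and that (13) and the conclusion of Lemma 4.3 hold. Then $\tilde G$ and $G$ agree outside the doubtful pairs. Let $\{i,j\}$ be doubtful and let $k\ne i,j$.

- If neither $\{i,k\}$ nor $\{j,k\}$ is doubtful, then $k\in B_{ij}(\tilde G)$ exactly when $k\in B_{ij}(G)$.
- If one of them is doubtful, the other has partial correlation above $0.01$ in magnitude. By (14) it is not doubtful, so it is an edge of both graphs. Thus $k$ belongs to both sets.

Therefore $B_{ij}(\tilde G)=B_{ij}(G)$, and step 4 computes $r^*_{ij}$ exactly. So $\hat G=G$. By (12), the total error probability is at most $\delta/2+O(p^{-1/2})\le\delta$. This proves Theorem 4.1. ■

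**Remark 4.1:** The lower bound uses only matchings. For fixed $d,\kappa$ with $d\kappa^2\le c_0$, learning all graphs of degree $d$ at arbitrary condition number thus costs only a bounded number of samples more than learning a matching.

**Remark 4.2:** The class $\mathcal M(p,d,\kappa)$ shrinks as $\kappa$ grows. Applying the theorem at $\min\{\kappa,\sqrt{c_0/d}\}$ gives $O((d+\kappa^{-2})\log p)$ samples for all parameters. In particular, the condition number and the second logarithm in [1, Theorem 4.1] are unnecessary.

### IV-B. Strong Edges

Here $d$ and $\kappa$ are arbitrary but fixed, and implied constants may depend on them. Let $D(S\|\Sigma)$ be the Kullback–Leibler divergence of $\mathcal N(0,S)$ from $\mathcal N(0,\Sigma)$. Put

$$I(S)=\min_{\Sigma\text{ diagonal}}D(S\|\Sigma)=-\tfrac12\log\det\operatorname{corr}(S),$$

$$C_q=\inf_{S\succ0,\ \Sigma_0\in\mathcal K_q}\max\{D(S\|\Sigma_0),\ I(S)/q\},\qquad C_*=\min_{2\le q\le d+1}C_q.$$

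For $q=2$, let $S$ and $\Sigma_0$ have correlations $\tanh z$ and $\tanh z_0$. Then $I(S)=\log\cosh z$, and the minimum of $D(S\|\Sigma_0)$ over the two variances of $\Sigma_0$ is $\log\cosh(z-z_0)$. Hence $C_2$ is the constant $C$ of (10).

**Theorem 4.2:** For all $d,\kappa,\delta$ we have $\limsup_{p\to\infty}(\log p)/n^*_\delta\le C_*$. Moreover, $\mathsf C(d,\kappa)=C_*$ in each of the cases $\kappa\ge1/\sqrt2$, $d=1$, and $d\kappa^2\le c_0$. In the last case $C_*=C_2$.

The last case follows from the converse and Theorem 4.1. Both remaining parts use a reduction from blocks to single nodes.

**Lemma 4.4:** Let $\Sigma_0\in\mathcal K_q$ and $S\succ0$, and let $\Sigma_1\succ0$ be block diagonal with $k\ge2$ blocks. Then there are $S'\succ0$ and $\Sigma_0'\in\mathcal K_k$ with $D(S'\|\Sigma_0')\le D(S\|\Sigma_0)$ and $I(S')\le D(S\|\Sigma_1)$.

*Proof:* Choose one index from each block. Replace each matrix by the conditional covariance of these coordinates given the rest. This takes principal submatrices of the inverses, so $\Sigma_0'\in\mathcal K_k$ and $\Sigma_1'$ is diagonal. By the chain rule, neither divergence increases. ■

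**Lower Bound:** Fix $c>C_*$ and take $n=\lfloor\ell/c\rfloor$. Choose the least $q\ge2$ for which some $S$ and $\Sigma_0\in\mathcal K_q$ satisfy $D(S\|\Sigma_0)<c$ and $I(S)<qc$. Then $q\le d+1$.

For an index set $U$ with $2\le|U|<q$, let $\Sigma_1$ keep the block $S_U$ and the diagonal of $S$. Lemma 4.4 and the minimality of $q$ give $I(S)-I(S_U)=D(S\|\Sigma_1)\ge(q-|U|+1)c$. Hence

$$I(S_U)<|U|\,c\qquad\text{for }2\le|U|\le q. \tag{16}$$

Use the ensemble of Lemma 4.1 with this $\Sigma_0$. For large $n$, the density $g$ is real analytic and nonconstant, so its level sets are null. Let $\gamma$ be the median of $g$ under sampling from $\mathcal N(0,S)$. Let $\mathcal B$ be the event that $g>\gamma$ and the sample correlation matrix lies in a small fixed neighborhood of $\operatorname{corr}(S)$.

Under $\mathcal N(0,S)$, both $\{g<\gamma\}$ and $\mathcal B$ have probability tending to $1/2$. A change of measure and the law of large numbers for the log-likelihood ratio give

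$$\Pr\nolimits_{\rm planted}(g<\gamma)\ge e^{-nD(S\|\Sigma_0)-o(n)},\qquad\Pr\nolimits_{\rm free}(\mathcal B)\ge e^{-nI(S)-o(n)}.$$

The first bound is much larger than $1/p$. So with probability tending to one, some planted set has $g<\gamma$.

Let $Z$ count the free $q$-sets that satisfy $\mathcal B$, with nodes taken in increasing order. By rotation invariance, sets sharing at most one node give independent events. Suppose $W,W'$ share $t\ge2$ nodes. The sample correlation matrix $R$ of $k$ independent coordinates has density $n^{O(1)}(\det R)^{(n-k-1)/2}$ [16, Ch. 7]. The Hadamard–Fischer inequality gives

$$I(R_{W\cup W'})\ge I(R_W)+I(R_{W'})-I(R_{W\cap W'}).$$

So both sets satisfy $\mathcal B$ with probability at most $\exp\{-n(2I(S)-\max_{|U|=t}I(S_U)-\eta)\}$, where $\eta>0$ can be made arbitrarily small by shrinking the neighborhood. By (16),

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{t=2}^qO(p^{-t})\exp\Big\{n\Big(\max_{|U|=t}I(S_U)+\eta+o(1)\Big)\Big\}\to0.$$

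Thus some free set has $g>\gamma$ with probability tending to one. By Lemma 4.1, the minimax error tends to one.

**Upper Bound:** An induced path $j,i,k$ gives the normalized $\Lambda$ a principal minor equal to $1-\rho_{ij}^2-\rho_{ik}^2$. For $\kappa\ge1/\sqrt2$ this is not positive, so no such path exists. Every component of $G$ is therefore a clique with at most $d+1$ nodes. The same is true when $d=1$.

Lemma 4.4 with two blocks gives $C_q\ge2C_2/q$, so $C_*>0$. Fix $0<c<c'<C_*$, take $n=\lceil\ell/c\rceil$, and let $\hat\Sigma$ be the sample covariance. Call $\Sigma'\in\mathcal M(p,d,\kappa)$ *plausible* if

$$D(\hat\Sigma_W\|\Sigma'_W)\le kc'$$

whenever $|W|\le d+1$ and $W$ meets exactly $k$ components of the graph of $\Sigma'$. Output the graph of any plausible model.

For the true model there are $O(p^k)$ such sets. The law of $D(\hat\Sigma_W\|\Sigma_W)$ depends only on $n$ and $|W|$. By Cramér's theorem [19], whose rate function for $\hat\Sigma_W$ is $D(\cdot\|\Sigma_W)$, each constraint fails with probability at most $e^{-nkc'+o(n)}$. So the true model is plausible with probability tending to one.

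Suppose two plausible models have different graphs. Then some component $W$ of one meets $k\ge2$ components of the other. Lemma 4.4 with $S=\hat\Sigma_W$ gives $C_k\le c'<C_*$, a contradiction. This proves Theorem 4.2. ■

**Remark 4.3:** The range of Theorem 4.1 cannot be enlarged by more than a logarithmic factor. Taking $S=\Sigma_0=((1-\kappa)\mathrm{Id}+\kappa\mathbf 1\mathbf 1^T)^{-1}$, the clique used in [5], gives

$$C_{d+1}\le\frac1{2(d+1)}\log\frac{1+d\kappa}{1-\kappa}.$$

For small $\kappa$, this is below $C_2$ once $d\kappa^2$ exceeds a large multiple of $\log(ed)$.

**Remark 4.4:** We have not shown that $C_*$ is achievable when $d\ge2$ and $\sqrt{c_0/d}<\kappa<1/\sqrt2$. Our estimators use exhaustive search, and we have not optimized $c_0$.

## V. APPENDIX

### V-A. Proof of Lemma 3.1

Regressing one coordinate on the other shows that $r/\sqrt{1-r^2}$ has the law of

$$\big(\rho(1-\rho^2)^{-1/2}\chi_m+Z\big)/\chi_{m-1},$$

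where $Z$ is standard normal and the three variables are independent. This proves monotonicity.

For $0\le\rho\le1/2$ we have $1-\rho r\in[1/2,3/2]$. The integral in (2) is therefore

$$(1-\rho r)^{-m}\int_0^\infty\Big(1+\frac{\cosh w-1}{1-\rho r}\Big)^{-m}dw\asymp\frac{(1-\rho r)^{-m}}{\sqrt m}.$$

Put $y=\operatorname{artanh}r-\operatorname{artanh}\rho$, so that $\cosh y=(1-\rho r)/\sqrt{(1-\rho^2)(1-r^2)}$. The density of $y$ is then of order $\sqrt m\,(\cosh y)^{1-m}$. By convexity of $\log\cosh$,

$$\int_t^\infty(\cosh y)^{1-m}dy\le\frac{(\cosh t)^{1-m}}{(m-1)\tanh t}.$$

For the matching lower bound, integrate over $[t,t+1/(mt)]\subset[t,2t]$, where $\log\cosh$ increases by at most $2/m$. ■

### V-B. Proof of Lemma 3.2

The sets $E_U=\{z\in\mathbb R^p:\{j\notin S:|z_j|>a\}=U\}$ are disjoint. Let $v$ witness $U\in\mathcal F(S,h)$. With probability at least $1-pe^{-a^2/2}-de^{-b^2/2}=1/2$, we have $|\xi_j|\le a$ for all $j$ and $|\xi_j|<b$ on $U$. In that case $\xi+(a+b)v\in E_U$.

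The inverse covariance of $\xi$ is $\Sigma$, so this shift has Mahalanobis length at most $x=(a+b)h$. Let $Q$ be the standard normal tail function. The Neyman–Pearson lemma gives

$$\Pr(\xi\in E_U)\ge Q(x)\ge\frac{e^{-(x+1)^2/2}}{\sqrt{2\pi}}\ge e^{-(x+2)^2/2}.$$

These probabilities sum to at most one. ■

### V-C. Proof of Lemma 4.2

Let $|B|\le4d$, and let $Y,Z$ be linear functions of $X$ that are independent of $X_B$. Write $\mathbf y,\mathbf z$ for their unnormalized sample vectors, and let $P$ project orthogonally to the columns in $B$. Put $[Y,Z]_B=\mathbf y^TP\mathbf z/(m-|B|)$ and $[Y,Z]=[Y,Z]_\emptyset$.

Let $s=\sqrt{\operatorname{Var}Y\operatorname{Var}Z}$. With probability $1-O(p^{-2h_0-3})$,

$$[Y,Z]_B=\mathbb EYZ+O(\kappa s),\qquad[Y,Z]_B=[Y,Z]+O(\varepsilon\kappa s). \tag{17}$$

To see this, condition on the columns in $B$ and use an orthonormal basis adapted to $P$. The $m$ coordinate pairs of $(\mathbf y,\mathbf z)$ remain i.i.d., and $[Y,Z]_B$ averages $m-|B|$ of their products. The first estimate follows from (15) and $\ell/m\le2\kappa^2$. By (15) again, the other $|B|$ centered products sum to $O(s\sqrt d\,\ell)=O(m\varepsilon\kappa s)$. Since $|B|/m=O(\varepsilon^2)$, the second estimate follows.

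(a) Write $X_i-\mathbb E[X_i\mid X_T]=\xi_i+F$. By (1), the variables $\xi_i$, $F$ and $X_T$ are independent, and $\Delta_T:=\operatorname{Var}F=\operatorname{Var}(X_i\mid X_T)-1$. By (17) and a union bound, every $T$ in the family satisfies

$$\frac{\mathrm{RSS}_i(T)}{m-|T|}=[\xi_i,\xi_i]+(1+O(\kappa))\Delta_T+O\big(\kappa\sqrt{\Delta_T}+\varepsilon\kappa\big).$$

The first term does not depend on $T$, and some member has $\Delta_T=0$. The minimizer therefore has $\Delta_T=O(\varepsilon\kappa+\kappa^2)=O(\varepsilon\kappa)$. This fixes $K$.

(b) Let $Y=(Y_i,Y_j)$ be the population residual of $(X_i,X_j)$ given $X_B$. Let $\Omega$ be its inverse covariance, and put $\eta=\Omega Y$. The variables $\eta_i$ and $\xi_i$ have the same covariances with $X_{B\cup\{i,j\}}$, so $\eta_i=\mathbb E[\xi_i\mid X_{B\cup\{i,j\}}]$. Since $\Omega_{ii}=1/\operatorname{Var}(X_i\mid X_{B\cup\{j\}})$,

$$\operatorname{Var}(\xi_i-\eta_i)=1-\Omega_{ii}=O(\varepsilon\kappa),$$

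and likewise for $j$. Consequently $\|\Omega\|\le2$ and $\Lambda_{ij}-\Omega_{ij}=\operatorname{Cov}(\xi_i-\eta_i,\xi_j-\eta_j)=O(\varepsilon\kappa)$.

Let $\Gamma$ be the $2\times2$ matrix with entries $[Y_u,Y_v]_B$, and put $\hat\Omega=\Gamma^{-1}$. Then $r_{ij|B}=-\hat\Omega_{ij}/(\hat\Omega_{ii}\hat\Omega_{jj})^{1/2}$. By (17), $\Omega^{1/2}\Gamma\Omega^{1/2}=\mathrm{Id}+O(\kappa)$. Expanding the inverse gives

$$\hat\Omega=2\Omega-\Omega\Gamma\Omega+O(\kappa^2),\qquad(\Omega\Gamma\Omega)_{uv}=[\eta_u,\eta_v]_B.$$

In particular, the diagonal entries of $\hat\Omega$ are $1+O(\kappa)$.

For the off-diagonal entry, write $\eta_i\eta_j-\xi_i\xi_j=(\eta_i-\xi_i)\eta_j+\xi_i(\eta_j-\xi_j)$. By (17) with $B=\emptyset$, the centered sample averages of these two products are $O(\kappa\sqrt{\varepsilon\kappa})=O(\varepsilon\kappa)$, and $\psi_{ij}=O(\kappa)$. The second estimate in (17) now gives

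$$[\eta_i,\eta_j]_B-\Omega_{ij}=\psi_{ij}+O(\varepsilon\kappa).$$

Hence $-\hat\Omega_{ij}=\rho_{ij}+\psi_{ij}+O(\varepsilon\kappa)$. Dividing by $(\hat\Omega_{ii}\hat\Omega_{jj})^{1/2}=1+O(\kappa)$ completes the proof. ■
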